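\documentclass{article}
\usepackage[a4paper,total={6in,9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\soft}{soft}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\arccot}{arccot}

\title{The exact error of maximum $\ell_1$-margin classifiers\\ without sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The maximum $\ell_1$-margin classifier describes the limit of boosting on separable data. For Gaussian features and noiseless labels, Stojanovic, Donhauser and Yang found its prediction error when the ground truth has fewer than $n^{2/3}$ non-zero entries and $\log d$ is below $n^{1/12}$. We remove the sparsity assumption and allow any $\log d=o(n)$. The error is given, including its constant, by an explicit formula in the coordinates of the ground truth. The formula contains a bias term that is absent from earlier results. It yields a lower bound for every ground truth, the sharp range of sparsity in which the known rate is correct, and the exact worst case over an $\ell_1$-ball, which exceeds the sparse rate by the square root of a logarithm. For noisy labels we show that the known logarithmic asymptotics hold whenever $\|w^*\|_1^2=o(n/\log^3(d/n))$, and that this condition is sharp. This answers two open questions of the same authors.
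\end{abstract}

\section{Introduction}

On linearly separable data, boosting and coordinate descent with small steps approach the separator of largest $\ell_1$-margin \cite{ZY05,Tel13}. How well this separator predicts depends on how the mass of the ground truth $w^*$ is spread over its coordinates. In this paper we determine that dependence for isotropic Gaussian features.

Two kinds of non-asymptotic results are available. Chinot, Kuchelmeister, L\"offler and van de Geer \cite{CKLG21} bound the noiseless error from above by $(\|w^*\|_1^2/n)^{1/3}$, up to logarithmic factors. Stojanovic, Donhauser and Yang \cite{SDY24} identify the leading term of the error, with and without label noise, but only when $w^*$ has few non-zero entries. They leave open two problems about the role of the ground truth.

\paragraph{Problem 1: ground truths that are not sparse}
The noiseless theorem of \cite{SDY24} gives an error of order $(\|w^*\|_1^2/n)^{1/3}\ell^{-1/6}$, where $\ell=\log(d/(n\|w^*\|_1)^{2/3})$. It requires $\|w^*\|_0\le n^{2(1-7p)/3}$ and $\log d\lesssim n^p$ for some $p<1/12$. Its authors ask for lower bounds beyond the sparse case.
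\begin{center}
\emph{(Q1): What is the noiseless prediction error for a general ground truth?}
\end{center}
Theorem~\ref{thm:clean} gives a lower bound for every $w^*$, and an explicit formula for the error unless that lower bound is already logarithmically slow. The classifier behaves like a soft-thresholded copy of $w^*$ plus noise. The rate of \cite{SDY24} is the contribution of the noise. For general ground truths the bias from thresholding can dominate, and then $\|w^*\|_1$ no longer determines the error.

\paragraph{Problem 2: label noise and soft sparsity}
Under random label noise, \cite{SDY24} obtain the error $\sqrt{\kappa_\sigma/\log(d/n)}$ for ground truths with $O(n/\log^4(d/n))$ non-zero entries. They ask whether a bound on the $\ell_1$-norm would be enough.
\begin{center}
\emph{(Q2): Does the noisy rate hold for all $w^*$ with $\|w^*\|_1^2\le n/\log^4(d/n)$?}
\end{center}
Theorem~\ref{thm:noisy} shows that it does, and locates the true threshold at $n/\log^3(d/n)$.

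\section{Setting}\label{sec:setting}

We use the model of \cite{SDY24}. Let $d\ge2$ and let $w^*\in\RR^d$ be any unit vector. The data are $n$ independent pairs with $x_i\sim\mathcal N(0,I_d)$ and $y_i=\xi_i\sgn\ip{x_i}{w^*}$. Put $Y_i=y_i\ip{x_i}{w^*}$. We write $Y$ for a generic copy of $Y_i$ and $G$ for an independent standard normal variable.

In the \emph{noiseless} case $\xi_i=1$. In the \emph{noisy} case $\xi_i\in\{-1,1\}$ has conditional law $\PP_\sigma(\cdot\,;\ip{x_i}{w^*})$ given $x_i$, we take $d\ge 2n$, and we assume the following.

\begin{assumption}[Noise model]\label{ass}
The law $\PP_\sigma$ does not depend on $n,d$, and $\E Y>0$, $\PP(Y<0)>0$.
\end{assumption}

The two inequalities say that $\nu\mapsto\E(1-\nu Y)_+^2$ has a positive minimizer $\bar\nu$. This is the assumption of \cite{DRSY22,SDY24} without its continuity requirement.

A maximum $\ell_1$-margin classifier $\hat w$ is any minimizer of $\|w\|_1$ over
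\[
\mathcal F=\{w\in\RR^d:\ y_i\ip{x_i}{w}\ge1\ \text{for all } i\}.
\]
Our bounds hold simultaneously for all minimizers. The prediction error is
\[
R(w)=\PP_x\big(\sgn\ip xw\ne\sgn\ip x{w^*}\big)=\frac1\pi\arccos\frac{\ip w{w^*}}{\|w\|_2}.
\]

The ground truth enters our results through two functions of a threshold $\lambda>0$:
\begin{equation}\label{eq:Abeta}
A(\lambda)=\sum_{j}|w_j^*|\min\{|w_j^*|,\lambda\},\qquad
\beta(\lambda)^2=\sum_j\min\{|w_j^*|,\lambda\}^2-A(\lambda)^2 .
\end{equation}
Let $\soft(v;\lambda)=\sgn(v)(|v|-\lambda)_+$, applied coordinatewise. The component of $\soft(w^*;\lambda)$ along $w^*$ is $1-A(\lambda)$, and its orthogonal component has length $\beta(\lambda)$. Directly from \eqref{eq:Abeta},
\begin{equation}\label{eq:basic}
\beta(\lambda)^2+A(\lambda)^2\le A(\lambda)\le1,\qquad \min\{1,\lambda\}\le A(\lambda)\le\lambda\|w^*\|_1 .
\end{equation}

The positive constants $c,C$, and those hidden in $\lesssim,\asymp,O(\cdot)$, are universal in the noiseless case and depend only on $\PP_\sigma$ in the noisy case.

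\section{Main Results}

We state the noiseless result and its consequences in Section~\ref{sec:clean} and the noisy result in Section~\ref{sec:noisy}. We then discuss the assumptions and compare with the earlier bounds.

\subsection{Main result for noiseless observations}\label{sec:clean}

The exact constant involves one universal function $K$. With $\psi_k(\eta)=\E(1+\eta G)_+^k$, define it by
\begin{equation}\label{eq:K}
K(\chi(\eta))=\sqrt{\frac{4\pi\,\psi_3(\eta)}{3\,\psi_1(\eta)^3}},\qquad\text{where}\quad \chi(\eta)=\frac{6\eta^2\psi_1(\eta)}{\psi_3(\eta)},\quad \eta\ge0 .
\end{equation}
By Lemma~\ref{lem:K}, $K$ is well defined on $[0,2)$. On $[0,1]$ it rises from $K(0)=\sqrt{4\pi/3}\simeq2.05$ to $K(1)\simeq2.84$, so it can be ignored when only rates matter. The \emph{effective threshold} $\lambda_*$ is the solution of
\begin{equation}\label{eq:lambda}
n\lambda^2=L(\lambda)\sqrt{A(\lambda)}\;K\!\left(\frac{\beta(\lambda)^2}{A(\lambda)}\right),\qquad\text{where}\quad L(\lambda)=\log\left(e+\frac{d}{n\sqrt{A(\lambda)}}\right).
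\end{equation}
It exists and is unique by Lemma~\ref{lem:profile}. Let $A_*,\beta_*,L_*$ be the values of $A,\beta,L$ at $\lambda_*$, and set
\[
r_*=\frac1\pi\sqrt{\beta_*^2+\frac{2A_*}{L_*}}\,.
\]

\begin{theorem}[Noiseless classification]\label{thm:clean}
There are universal constants $c_1,c_2,c_3>0$ with the following property. For all $n\ge1$ and $d\ge2$, every unit vector $w^*$ and every $\epsilon\in(0,\frac12]$, with probability at least
\[
1-c_1\exp\Big(-c_2\,\epsilon^4\min\big\{d,\ (n/\log d)^{2/3}\big\}\Big),
\]
\begin{enumerate}
\item[(i)] $R(\hat w)\gtrsim\min\{\sqrt{A_*/L_*},\ d/n\}$;
\item[(ii)] if $A_*\le c_3$, then $R(\hat w)\asymp\min\{r_*,\ d/n\}$ and
\[
\left|\frac{R(\hat w)}{r_*}-1\right|\lesssim\epsilon+\frac1{\sqrt{L_*}}+\sqrt{A_*}\,.
\]
\end{enumerate}
\end{theorem}

Section~\ref{sec:overview} outlines the proof. The theorem and the consequences below are proved in Appendix~\ref{app:clean}.

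\paragraph{A lower bound for every ground truth}
If $\log d\le n$, part (i) and Lemma~\ref{lem:profile}(c) give
\[
R(\hat w)\gtrsim\min\big\{(n\sqrt{\log d})^{-1/3},\ d/n\big\}\qquad\text{for every } w^*.
\]
By the next corollary, a coordinate vector attains this order when $d\ge n$ and $\log d=o(n)$.

\paragraph{Sparse ground truths}
For sparse vectors the bias $\beta_*$ is negligible.

\begin{corollary}\label{cor:sparse}
Let $w^*$ have $s$ non-zero entries, and put
\[
B=\|w^*\|_1,\qquad \ell=\log\frac d{(nB)^{2/3}},\qquad \Delta=\frac{s\,\ell^{5/3}}{(nB)^{2/3}},\qquad \kappa=\frac8{\sqrt6\,\pi^{5/2}} .
\]
If $\ell\ge C$ and $\Delta\le c$, then on the event of Theorem~\ref{thm:clean},
\begin{equation}\label{eq:sparse}
R(\hat w)=\left(\frac{\kappa B^2}{n\sqrt\ell}\right)^{1/3}\Big(1+O\big(\epsilon+\ell^{-1/2}+\Delta\big)\Big).
\end{equation}
If the non-zero entries have equal magnitude, $\Delta$ may be replaced throughout by $(s\ell/n)^{1/3}$.
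\end{corollary}

The condition on $\Delta$ is sharp. For every $\Delta_0>0$ there are ground truths with $\Delta\to\Delta_0$ whose error exceeds the leading term of \eqref{eq:sparse} by a factor tending to $(1+K(0)^{2/3}\Delta_0/2)^{1/2}$. The corollary also shows that irrelevant features improve the exponent of the rate. For $w^*=e_1$ and $\log d\asymp n^p$, the error has order $n^{-1/3-p/6}$ for every $p\in(0,1)$.

\paragraph{How much does sparsity help?}
The least favourable vectors of a given $\ell_1$-norm have many entries exactly at the effective threshold.

\begin{corollary}\label{cor:worst}
Let $n\to\infty$ with $B\to\infty$, $\ell=\log(d/(nB)^{2/3})\to\infty$ and $B^2\ell/n\to0$. Every sequence of unit vectors with $\|w^*\|_1\le B$ satisfies
\[
R(\hat w)\le(1+o_{\PP}(1))\,\frac{K(1)^{1/3}}\pi\left(\frac{B^2\ell}n\right)^{1/3},\qquad \frac{K(1)^{1/3}}\pi\simeq0.451 .
\]
Equality holds for a sequence with $\|w^*\|_0\asymp(nB/\ell)^{2/3}$.
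\end{corollary}

The results of \cite{CKLG21,SDY24} together show that sparsity gains at most logarithmic factors over the worst case. Our two corollaries show that the gain is real and has order exactly $\sqrt\ell$.

\paragraph{Dense ground truths}
Suppose $|w_j^*|\asymp j^{-\theta}$ with fixed $\theta\in(\frac12,1)$, and let $d\ge n^2$ and $\log d=o(n)$. Then $\|w^*\|_1\asymp d^{1-\theta}$ can be far larger than $\sqrt n$, in which case the earlier bounds say nothing. Theorem~\ref{thm:clean} gives, with constants depending on the profile of $w^*$,
\[
R(\hat w)\asymp(\log d/n)^{(2\theta-1)/(2\theta+1)}.
\]

\subsection{Main result for noisy observations}\label{sec:noisy}

With label noise the threshold no longer depends on $w^*$. Put $\bar f=\E(1-\bar\nu Y)_+^2$, $\bar p=\PP(\bar\nu Y<1)$ and
\[
L_\sigma=\log\frac dn,\qquad \kappa_\sigma=\frac{\bar f}{\pi^2\bar p\,\bar\nu^2},\qquad \lambda_\sigma=\frac1{\bar p\,\bar\nu}\sqrt{\frac{2\bar fL_\sigma}n}\,.
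\]
The constant $\kappa_\sigma$ is the one in \cite{SDY24}.

\begin{theorem}[Noisy classification]\label{thm:noisy}
Let Assumption~\ref{ass} hold, let $d\ge Cn$, and let $w^*$ be any unit vector with $A(\lambda_\sigma)\le c$. For $\epsilon\in(0,\frac12]$, with probability at least $1-C\exp(-c\epsilon^4n/L_\sigma)$,
\[
R(\hat w)=\sqrt{\frac{\kappa_\sigma}{L_\sigma}+\frac{\beta(\lambda_\sigma)^2}{\pi^2}}\;\Big(1+O\big(\epsilon+L_\sigma^{-1/2}+A(\lambda_\sigma)^{1/2}\big)\Big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:noisy}.

\paragraph{Soft sparsity suffices}
If $\|w^*\|_1^2\lesssim n/L_\sigma^4$, then \eqref{eq:basic} gives $\beta(\lambda_\sigma)^2\le A(\lambda_\sigma)\lesssim L_\sigma^{-3/2}$. With $\epsilon=L_\sigma^{-1/2}$ we obtain
\[
\big|R(\hat w)-\sqrt{\kappa_\sigma/L_\sigma}\big|\lesssim 1/L_\sigma
\]
with probability at least $1-C\exp(-cn/L_\sigma^3)$. This answers (Q2) and improves the remainder $L_\sigma^{-3/4}$ of \cite{SDY24}.

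\paragraph{The sharp thresholds}
Let $L_\sigma\to\infty$. Since $\beta(\lambda)^2\le\min\{\lambda\|w^*\|_1,\lambda^2\|w^*\|_0\}$, the leading term remains $\sqrt{\kappa_\sigma/L_\sigma}$ if $\|w^*\|_1^2=o(n/L_\sigma^3)$ or $\|w^*\|_0=o(n/L_\sigma^2)$. Neither $o$ can be replaced by $O$. Indeed, let $L_\sigma^3=o(n)$, and give $w^*$ one large entry and $\lceil n/L_\sigma^2\rceil$ entries equal to $\lambda_\sigma$. Then $\|w^*\|_1^2\asymp n/L_\sigma^3$ and $\beta(\lambda_\sigma)^2\asymp A(\lambda_\sigma)\asymp1/L_\sigma$.

\subsection{Discussion of the assumptions in Theorems~\ref{thm:clean} and \ref{thm:noisy}}

\paragraph{The ground truth}
By Lemma~\ref{lem:profile}(c), the condition $A_*\le c_3$ holds whenever $\|w^*\|_1^2\log(e+d/n)\le cn$. The power-law example shows that it is much weaker than this. When it fails, the error is at least of order $\min\{\log^{-1/2}(e+d/n),d/n\}$ by part (i). Our closed formula identifies the constant only when $A_*\to0$ and $L_*\to\infty$. In the other regimes, Proposition~\ref{prop:relative} below still gives the error to relative accuracy $\epsilon$, in terms of three scalar equations.

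\paragraph{The dimension}
For fixed $\epsilon$, the probability in Theorem~\ref{thm:clean} tends to one as soon as $d\to\infty$ and $\log d=o(n)$. Consistent estimation is already impossible for $d\ge4^n$. Given the features, an estimator has at most $2^n$ possible outputs, and each has error below $1/4$ for at most one of the ground truths $e_1,\dots,e_d$.

\paragraph{The features}
Like \cite{SDY24}, we need isotropic Gaussian features. We make no claim about other designs.

\subsection{Comparison with the bounds for sparse ground truths}

Under the assumptions of \cite[Theorem~1]{SDY24} we have $\Delta\lesssim\ell^{-3}$. Corollary~\ref{cor:sparse} with $\epsilon=\ell^{-1/2}$ therefore covers their range and lowers their relative remainder from $\ell^{-1/6}$ to $\ell^{-1/2}$. The arXiv version of that theorem prints the constant $8/(\sqrt3\,\pi^{5/2})$ in place of $\kappa$. The factor $\sqrt2$ appears to be a misprint, since the estimates in the uniform convergence proposition of its Appendix~B lead to our value.

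Their proof splits a vector into its parts on and off the support of $w^*$, and shows that the deviation on the support is negligible. The bias $\beta_*$ is exactly such a deviation, so that argument cannot extend to general $w^*$.

\section{Proof overview}\label{sec:overview}

We follow the scheme of \cite{KZSS21,SDY24}. A \emph{localization} step bounds $\|\hat w\|_1$, and a \emph{uniform convergence} step controls all points of $\mathcal F$ within that bound. Both steps use Gaussian comparison (Section~\ref{sec:cgmt}), and both are built around one soft-thresholded Gaussian vector (Section~\ref{sec:fp}).

\paragraph{Notation}
For $w\in\RR^d$ let $\nu(w)=\ip w{w^*}$, $w_\perp=w-\nu(w)w^*$ and $\eta(w)=\|w_\perp\|_2$. Let $\mathbf Y=(Y_i)_{i\le n}$, and let $g\sim\mathcal N(0,I_n)$ and $h\sim\mathcal N(0,I_d)$ be independent of each other and of the data. Define
\[
F_n(\nu,\eta)=\|(\mathbf 1-\nu\mathbf Y-\eta g)_+\|_2,\qquad F=(\E F_n^2)^{1/2},\qquad D(w)=F_n(\nu(w),\eta(w))-\ip h{w_\perp}.
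\]

\subsection{Preliminary step 1: Gaussian comparison}\label{sec:cgmt}

For a compact set $\mathcal C\subset\RR^d$ put
\[
\phi(\mathcal C)=\min_{w\in\mathcal C}\ \max_{v\ge0,\ \|v\|_2\le1}\ \ip v{\mathbf 1-\nu(w)\mathbf Y-\eta(w)g}-\|v\|_2\ip h{w_\perp},
\]
with $\phi(\emptyset)=\infty$. Wherever $F_n(\nu(w),\eta(w))>0$, the inner maximum equals $D(w)_+$. The following standard reduction thus replaces the constraint $w\in\mathcal F$ by $D(w)\le0$.

\begin{proposition}\label{prop:cgmt}
Let $\mathcal C$ be compact and depend only on $\mathbf Y$. Then $\PP(\mathcal F\cap\mathcal C\ne\emptyset)\le2\PP(\phi(\mathcal C)=0)$. If $\mathcal C$ is also convex, then $\PP(\mathcal F\cap\mathcal C=\emptyset)\le2\PP(\phi(\mathcal C)>0)$.
\end{proposition}

\subsection{Preliminary step 2: a fixed-point system}\label{sec:fp}

For $a,t,\tau>0$ let $S=\soft(aw^*+h;t)$ and
\[
\mu=\E\ip S{w^*},\qquad b=a-\mu,\qquad V=\E\|S-\mu w^*\|_2^2,\qquad m=\E\|S\|_0 .
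\]
All four numbers are positive. Set $\nu_0=\tau\mu$, $\eta_0=\tau\sqrt V$, $\omega=1+\nu_0$ and $T=1-\nu_0Y-\eta_0G$. We consider the equations
\begin{equation}\label{eq:fp}
n\,\PP(T>0)=m,\qquad n\,\E T_+^2=\tau^2m^2,\qquad n\,\E[T_+Y]=\tau mb .
\end{equation}
They are a finite-dimensional form of the system that Liang and Sur \cite{LS22} derived for proportional $n$ and $d$.

\begin{proposition}\label{prop:fp}
In both the noiseless and the noisy case, \eqref{eq:fp} has a solution $a,t,\tau>0$. Every solution satisfies
\[
m\asymp\frac n\omega,\qquad \tau^2\asymp\frac1m,\qquad \frac m{(1+t)^2}\lesssim V\lesssim m,\qquad ab\lesssim m .
\]
In particular $(1+t)^{-1}\lesssim\eta_0\lesssim1$. In the noiseless case $a\asymp\omega\sqrt m$ and $b\asymp\sqrt m/\omega$. In the noisy case $\omega\lesssim1$.
\end{proposition}

We fix one solution for the rest of the paper and put $R_0=\pi^{-1}\arctan(\eta_0/\nu_0)$.

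\subsection{Proof sketch}

The main probabilistic step shows that $R_0$ is accurate in the relative sense, however small it is.

\begin{proposition}\label{prop:relative}
For $\epsilon\in(0,1]$, with probability at least $1-C\exp(-c\epsilon^4V)$, the set $\mathcal F$ is non-empty and $|R(\hat w)/R_0-1|\le\epsilon$.
\end{proposition}

The vector $aw^*+h-S$ has sup-norm at most $t$, so pairing it with $w$ bounds $t\|w\|_1$ from below. When $D(w)\le0$, this gives a lower bound that depends only on $(\nu(w),\eta(w))$. That bound is locally strongly convex, and a multiple of $S$ nearly attains its minimum. Localization and uniform convergence therefore follow from the same inequality. The three propositions are proved in Appendix~\ref{app:tech}.

It remains to solve \eqref{eq:fp}. For large $t$ and $\lambda=t/a$, the quantity $b$ is close to $aA(\lambda)$. If also $A(\lambda)$ is small, $V$ is close to $a^2\beta(\lambda)^2+2m/t^2$. The noiseless system then reduces to \eqref{eq:lambda}, and a monotonicity property of $K$ shows that this equation is stable under small errors.

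\paragraph{Novelty of the proof compared to \cite{SDY24,LS22}}
The scale estimates of Proposition~\ref{prop:fp} and the reduction to \eqref{eq:lambda} need no assumption on the shape of $w^*$. A second new point gives the full range of $d$. The optimal value of $t\|w\|_1$ fluctuates on the scale $1$, while a constant-factor change of $\eta(w)$ costs only $\sqrt m\,\eta_0^2$, which can be much smaller. We therefore compare with a level that depends on $\mathbf Y$. The remaining fluctuations have scale $\eta_0$, so it suffices that $m\eta_0^2\asymp V$ is large.

\section{Related Work}

\paragraph{Related work on error bounds}
Besides \cite{CKLG21,SDY24}, the closest work is \cite{LS22}. It gives the limiting error when $d/n$ converges and the entries of $w^*$ are $O(d^{-1/2})$, a regime in which the error does not vanish. Chen, Mazumdar and Yuan \cite{CMY26} prove a lower bound of order $(B^2/(n\sqrt{\log n}))^{1/3}$ for uniform recovery over an $\ell_1$-ball of radius $B$ by any decoder. Their bound for $\ell_q$-balls with $q=1/\theta$ has the exponent of our power-law example. Their hard signal depends on the design, so they give no bound for a fixed $w^*$. Noisy maximum $\ell_p$-margin classification with $p>1$ is treated in \cite{DRSY22}. For minimum $\ell_1$-norm interpolation in regression, see \cite{WDY22,KP26} for Gaussian designs and \cite{BS26} for a sub-Gaussian design on which benign overfitting fails.

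\paragraph{Related work on proof techniques}
Gaussian comparison is due to \cite{Gor88,TOH15}. Obtaining fixed points from a convex program in a Hilbert space follows \cite{MRSY19,BK23}, and locating a minimizer through local strong convexity of the auxiliary problem follows \cite{MM21}. Han \cite{Han22} proved fixed-point predictions with relative accuracy for constrained least squares. Our expansion of $F$ for large $\nu$ extends the one in \cite{SDY24}, which is taken around $\eta=0$.

\section{Future work}

\paragraph{Correlated features}
With a general covariance, soft thresholding is replaced by a Lasso problem. We do not know which quantities then play the roles of $A$ and $\beta$.

\paragraph{Vanishing noise}
Our noise law is fixed. A noise level that decreases with $n$ should lead to a threshold between $\lambda_*$ and $\lambda_\sigma$, but the concentration estimates would have to handle a small number of corrupted labels.

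\section{Conclusion}

For Gaussian features, the error of the maximum $\ell_1$-margin classifier is governed by soft thresholding of the ground truth at an explicit level. This gives exact asymptotics without sparsity for all $\log d=o(n)$ (Theorem~\ref{thm:clean}), and the sharp soft-sparsity condition under label noise (Theorem~\ref{thm:noisy}).

\appendix

\section{Preliminary technical tools}

\subsection{Properties of the threshold equation}

\begin{lemma}\label{lem:K}
The function $\chi$ increases strictly from $0$ until it reaches $2$, and is at least $2$ afterwards. For $\zeta\in(0,2)$,
\[
0\le\frac{d\log K}{d\log\zeta}\le\frac\zeta{2(2-\zeta)} .
\]
Hence $K$ is non-decreasing and Lipschitz on $[0,\frac32]$, and $K(\zeta)^2/\zeta$ is non-increasing on $(0,1]$.
\end{lemma}

\begin{proof}
Let $\eta>0$, $\psi_0=\PP(1+\eta G>0)$ and $\theta_k=\eta\psi_k'/\psi_k=k(1-\psi_{k-1}/\psi_k)$. Gaussian integration by parts gives $\theta_3=\chi$ and $\theta_1>0$. H\"older's inequality gives $\psi_1\psi_2\le\psi_0\psi_3$, that is, $\theta_3\ge3\theta_1$. Now $d\log\chi/d\log\eta=2+\theta_1-\chi$ is positive whenever $\chi\le2$, and $\chi\to3$ as $\eta\to\infty$. This proves the first claim. The second follows from
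\[
\frac{d\log K}{d\log\zeta}=\frac{\zeta-3\theta_1}{2(2+\theta_1-\zeta)} .\qedhere
\]
\end{proof}

Let $\Lambda(\lambda)$ be the ratio of the left side of \eqref{eq:lambda} to its right side.

\begin{lemma}\label{lem:profile}
\begin{enumerate}
\item[(a)] $A$ is non-decreasing, while $A(\lambda)/\lambda$ and $\beta(\lambda)/\lambda$ are non-increasing. On $\{A\le\frac12\}$, the function $\lambda\beta(\lambda)$ is non-decreasing.
\item[(b)] Equation \eqref{eq:lambda} has a unique solution $\lambda_*$. For all $\lambda>0$, the ratio $\lambda/\lambda_*$ lies between $1$ and $\Lambda(\lambda)$.
\item[(c)] $\min\{1,L_*/n\}\le A_*^{3/2}\le K(1)\|w^*\|_1^2L_*/n$, and $L_*\lesssim\log d$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The claims about $A$ hold term by term. Let $q=\sum_{|w_j^*|\le\lambda}(w_j^*)^2$. Except at finitely many $\lambda$, differentiating \eqref{eq:Abeta} gives
\[
\tfrac\lambda2(\beta^2)'=\beta^2-q(1-A).
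\]
Also $\beta^2=\sum_j(\min\{|w_j^*|,\lambda\}-A|w_j^*|)^2\ge q(1-A)^2$. So $\frac\lambda2(\beta^2)'$ is always at most $\beta^2$, and it is at least $-\beta^2$ when $A\le\frac12$.

(b) By Lemma~\ref{lem:K}, the function $J(x,y)=xK(y/x)^2$ is non-decreasing in each variable on $\{0\le y\le x,\ x>0\}$. By (a), and since $L$ is non-increasing,
\[
\frac{\Lambda(\lambda)}\lambda=\frac n{L(\lambda)\,J(A/\lambda^2,\beta^2/\lambda^2)^{1/2}}
\]
is positive, continuous and non-decreasing. Both claims follow.

(c) Insert the bounds $\min\{1,\lambda_*\}\le A_*\le\lambda_*\|w^*\|_1$ into \eqref{eq:lambda}, and use $1\le K\le K(1)$. The resulting lower bound gives $n\sqrt{A_*}\ge1$, so $L_*\le\log(e+d)$.
\end{proof}

\subsection{Soft thresholding}

For $\alpha\ge0$, let $p(\alpha)$ be the probability that $\soft(\alpha+G;t)\neq0$, and let $e(\alpha)$ and $v(\alpha)$ be the mean and variance of this variable. Then $p$ is increasing, $e(0)=0$, $e'=p$ and $v'=2e(1-p)$. Also $v\le1$ and $0\le\alpha-e(\alpha)\le\min\{\alpha,t\}$. With $\alpha_j=a|w_j^*|$,
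\begin{equation}\label{eq:sums}
m=\sum_jp(\alpha_j),\qquad b=\sum_j|w_j^*|\big(\alpha_j-e(\alpha_j)\big),\qquad V=\sum_jv(\alpha_j)+\|(\E S)_\perp\|_2^2 .
\end{equation}
In particular, for every $t$,
\begin{equation}\label{eq:crude}
d\,p(0)\le m\le d,\qquad b\le aA(t/a)\le t\|w^*\|_1 .
\end{equation}

\begin{lemma}\label{lem:large}
Let $a,t,\tau$ solve \eqref{eq:fp} with $t\ge C$. Put $\lambda=t/a$ and $\delta=t^{-1}+\sqrt{A(\lambda)}$. Then
\[
b=aA(\lambda)\big(1+O(t^{-1})\big),\qquad t^2=2\log\frac dm+O(\log t),\qquad V=\Big(a^2\beta(\lambda)^2+\frac{2m}{t^2}\Big)\big(1+O(\delta)\big).
\]
\end{lemma}

\begin{proof}
With $\theta(\alpha)=\min\{\alpha/t,1\}$ we have
\begin{equation}\label{eq:scalar}
|e(\alpha)-(\alpha-t)_+|\lesssim\theta(\alpha),\qquad |p(\alpha)-p(0)|+|v(\alpha)-v(0)|\lesssim\theta(\alpha)^2 .
\end{equation}
For $\alpha\ge t/2$ this holds because each difference is at most $1$. On $[0,t/2]$, both $p$ and $|p''|$ are $O(te^{-t^2/8})=O(t^{-2})$. There \eqref{eq:scalar} follows from $p'(0)=0$, $e(\alpha)\le\alpha p(\alpha)$ and $0\le v'\le2e$.

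The first bound in \eqref{eq:scalar} says that $\alpha-e(\alpha)=\min\{\alpha,t\}(1+O(t^{-1}))$, which gives the formula for $b$. Write $A=A(\lambda)$ and $\beta=\beta(\lambda)$. By Proposition~\ref{prop:fp}, $a^2A\lesssim ab\lesssim m$. With $V_1=a^2\beta^2+2m/t^2$, the sum
\[
\Sigma=\sum_j\theta(\alpha_j)^2=a^2(\beta^2+A^2)/t^2
\]
therefore satisfies both $\Sigma\lesssim m/t^2$ and $\Sigma\lesssim\delta^2V_1$.

By \eqref{eq:sums} and \eqref{eq:scalar}, $d\,p(0)=m(1+O(t^{-2}))$. Since $p(0)\asymp e^{-t^2/2}/t$, this gives the formula for $t^2$. The Gaussian tail expansion $v(0)=2t^{-2}p(0)(1+O(t^{-2}))$ then yields
\[
\sum_jv(\alpha_j)=\frac{2m}{t^2}\big(1+O(t^{-2})\big)+O(\Sigma).
\]
Finally $\|\soft(aw^*;t)_\perp\|_2=a\beta$, so $\|(\E S)_\perp\|_2=a\beta+O(\sqrt\Sigma)$. Hence $V=V_1(1+O(\delta))$.
\end{proof}

\subsection{Concentration results}

We use three standard facts, for $u\ge1$.
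\begin{itemize}
\item \emph{Gaussian concentration} \cite[Theorems~3.20 and 5.6]{BLM13}. A $1$-Lipschitz function of a standard Gaussian vector has variance at most $1$, and lies within $\sqrt{2u}$ of its mean with probability at least $1-2e^{-u}$.
\item \emph{Bernstein's inequality} \cite[Theorem~2.10]{BLM13}. If $X_i$ are independent and $\sum_i\E|X_i|^k\le MC^kk!$ for all $k\ge2$, then $|\sum_i(X_i-\E X_i)|\lesssim\sqrt{Mu}+u$ with probability at least $1-2e^{-u}$.
\item \emph{The Maurey--Pisier inequality} \cite{Pis86}. For Lipschitz $f$, $\|f(h)-\E f(h)\|_{L^u}\lesssim\sqrt u\,\big\|\,\|\nabla f(h)\|_2\big\|_{L^u}$.
\end{itemize}

\section{Proof of Theorem~\ref{thm:clean}}\label{app:clean}

We may assume $\log d\le n$, since otherwise the probability bound is trivial for large $c_1$. By Proposition~\ref{prop:relative}, it suffices to prove (i) and (ii) with $R_0$ in place of $R(\hat w)$, together with
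\begin{equation}\label{eq:Vlower}
V\gtrsim\min\{d,(n/\log d)^{2/3}\}.
\end{equation}
Put $\lambda=t/a$, and let $t_0$ be a large constant to be fixed in Step~2. The implicit constants in Steps~1 and~2 do not depend on $t_0$ or $c_3$.

\paragraph{Step 1: orders of magnitude when $t\ge t_0$}
Proposition~\ref{prop:fp} and Lemma~\ref{lem:large} give, in turn,
\[
A(\lambda)\asymp\frac ba\asymp\omega^{-2},\qquad m\asymp n\sqrt{A(\lambda)},\qquad t^2=2L(\lambda)+O(\log t),\qquad \lambda^2\asymp\frac{t^2A(\lambda)}m .
\]
Thus $\Lambda(\lambda)\asymp1$. By Lemma~\ref{lem:profile}, $\lambda\asymp\lambda_*$, $A(\lambda)\asymp A_*$ and $L(\lambda)=L_*+O(1)$. Therefore
\[
R_0\gtrsim\frac{\eta_0}\omega\gtrsim\sqrt{\frac{A_*}{L_*}},\qquad V\gtrsim\frac m{t^2}\asymp\frac{n\sqrt{A_*}}{L_*},\qquad \frac dn\ge\frac mn\asymp\sqrt{A_*}\gtrsim r_* .
\]
The first bound proves (i). The second gives \eqref{eq:Vlower} by Lemma~\ref{lem:profile}(c). The third shows that $\min\{r_*,d/n\}\asymp r_*$.

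\paragraph{Step 2: the exact constant when $t\ge t_0$ and $A_*\le c_3$}
Here $\delta=t^{-1}+\sqrt{A(\lambda)}\asymp L_*^{-1/2}+A_*^{1/2}$. Choosing $t_0$ large and $c_3$ small makes $\delta$ smaller than any given constant. We write $\approx$ for equality up to a factor $1+O(\delta)$. In this step $A,\beta,L$ are evaluated at $\lambda$, and $\psi_k$ at $\eta_0$.

We have $\nu_0^{-2}\lesssim A$ and $\eta_0\lesssim1$, and the density of $Y$ at $y>0$ is $\sqrt{2/\pi}\,(1+O(y^2))$. Integrating first over $Y$ gives
\[
\PP(T>0)\approx\sqrt{\frac2\pi}\,\frac{\psi_1}{\nu_0},\qquad \E T_+^2\approx\sqrt{\frac2\pi}\,\frac{\psi_3}{3\nu_0},\qquad \nu_0\E[T_+Y]\approx\sqrt{\frac2\pi}\,\frac{\psi_3}{6\nu_0}.
\]
So \eqref{eq:fp} becomes
\begin{equation}\label{eq:reduced}
m\approx\sqrt{\frac2\pi}\,\frac{n\psi_1}{\nu_0},\qquad \tau^2m\approx\frac{\psi_3}{3\psi_1},\qquad m\approx2\mu b .
\end{equation}
Lemma~\ref{lem:large} gives $b\approx aA$, hence $\mu=a-b\approx a$ and $m\approx2a^2A$. Its formula for $V$, with $t^2\approx2L$, now gives
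\begin{equation}\label{eq:ratio}
\frac{\eta_0^2}{\nu_0^2}=\frac V{\mu^2}\approx\beta^2+\frac{2A}L,\qquad \chi(\eta_0)\approx\frac{2\eta_0^2}{\tau^2m}=\frac{2V}m\approx\frac{\beta^2}A+\frac2L .
\end{equation}
Thus $\chi(\eta_0)=\beta^2/A+O(\delta)\le\frac32$, and $K(\chi(\eta_0))\approx K(\beta^2/A)$ by Lemma~\ref{lem:K}. Moreover $\nu_0^2=\tau^2\mu^2\approx\tau^2m/(2A)\approx\psi_3/(6\psi_1A)$. Inserting this into the first relation of \eqref{eq:reduced},
\[
\frac{4LA}{\lambda^2}\approx2a^2A\approx m\approx n\sqrt A\,\sqrt{\frac{12\psi_1^3}{\pi\psi_3}}=\frac{4n\sqrt A}{K(\chi(\eta_0))}\approx\frac{4n\sqrt A}{K(\beta^2/A)} .
\]
This says that $\Lambda(\lambda)\approx1$, so $\lambda\approx\lambda_*$ by Lemma~\ref{lem:profile}(b). Part (a) of that lemma gives $A\approx A_*$, $\beta\approx\beta_*$ and $L\approx L_*$. By \eqref{eq:ratio}, $\eta_0/\nu_0\approx\pi r_*\lesssim\delta$. Hence $R_0\approx r_*$, which proves (ii).

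\paragraph{Step 3: the case $t<t_0$}
Now $t_0$ is a fixed universal constant. By \eqref{eq:crude} and Proposition~\ref{prop:fp}, $V\asymp m\asymp d$, $\eta_0\asymp1$ and $\omega\asymp n/d$. This gives \eqref{eq:Vlower} and $R_0\asymp d/n$, so (i) holds. Furthermore
\[
\lambda\lesssim\frac1{\omega\sqrt m}\asymp\frac{\sqrt d}n,\qquad A(\lambda)\ge\frac ba\asymp\frac{d^2}{n^2}.
\]
So $\Lambda(\lambda)\lesssim1$, and Lemma~\ref{lem:profile} gives $\lambda\lesssim\lambda_*$ and $A_*\gtrsim d^2/n^2$. Hence $L_*\lesssim1$ and $r_*\gtrsim d/n$. This proves the first claim of (ii). The second holds because its left side is $O(1)$ and $L_*^{-1/2}\gtrsim1$. \qed

\subsection{Proof of Corollary~\ref{cor:sparse} and of its sharpness}

Let $\lambda_1=(K(0)^2\ell^2B/n^2)^{1/3}$. Then $s\lambda_1/B\asymp\Delta/\ell$, and $\lambda_1B\lesssim\Delta/\ell$ because $B^2\le s$. Sparsity gives $\lambda B-s\lambda^2\le A(\lambda)\le\lambda B$ and $\beta(\lambda)^2\le s\lambda^2$. So for $\lambda\asymp\lambda_1$,
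\[
A(\lambda)=\lambda B\big(1+O(\Delta/\ell)\big),\qquad \beta(\lambda)^2/A(\lambda)=O(\Delta/\ell),\qquad L(\lambda)=\ell+O(\log\ell).
\]
Hence $\Lambda(\lambda_1)=1+O(\ell^{-1}\log\ell)$, and the same holds for $\lambda_*/\lambda_1$. It follows that $A_*\lesssim\Delta/\ell$ and
\[
\pi^2r_*^2=\frac{2\lambda_1B}\ell\big(1+O(\Delta+\ell^{-1}\log\ell)\big).
\]
Since $2^{3/2}K(0)/\pi^3=\kappa$, Theorem~\ref{thm:clean} gives \eqref{eq:sparse}. For entries of equal magnitude, $\beta=0$ and $A(\lambda)=\min\{1,\lambda B\}$. The same computation then applies with $A_*\asymp(s\ell/n)^{2/3}$.

For sharpness, define $\ell$ and $\lambda_1$ with $B=1$, and let $\ell\to\infty$ with $\ell^{5/2}=o(n)$. Give $w^*$ one large entry and $k=\lceil\Delta_0n^{2/3}\ell^{-5/3}\rceil$ entries equal to $\lambda_1$. Then $k\to\infty$ and $k\lambda_1\sim K(0)^{2/3}\Delta_0/\ell$, so $\|w^*\|_1\to1$ and $\Delta\to\Delta_0$. For $\lambda\sim\lambda_1$ we have $A(\lambda)\sim\lambda_1$, $\beta(\lambda)^2\sim k\lambda_1^2$ and $L(\lambda)\sim\ell$. Thus again $\lambda_*\sim\lambda_1$, but now $\beta_*^2/(2A_*/L_*)\to K(0)^{2/3}\Delta_0/2$. \qed

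\subsection{Proof of Corollary~\ref{cor:worst} and of the power-law rate}

The hypotheses imply $d\to\infty$ and $\log d=o(n)$, so we may let $\epsilon\to0$ slowly. If $A_*\le(B^2/n)^{2/3}$, Theorem~\ref{thm:clean} gives $R(\hat w)\lesssim\sqrt{A_*}=o((B^2\ell/n)^{1/3})$. Otherwise $L_*\le\ell+o(1)$, and Lemma~\ref{lem:profile}(c) gives
\[
A_*^{3/2}\le(1+o(1))K(1)B^2\ell/n\to0 .
\]
This in turn gives $L_*\ge\ell-O(\log\ell)\to\infty$. The upper bound follows from $\pi^2r_*^2\le A_*(1+2/L_*)$.

For equality, let $\lambda_2=(K(1)^2\ell^2B/n^2)^{1/3}$ and $k=\lfloor(B-1)/\lambda_2\rfloor\asymp(nB/\ell)^{2/3}$. Then $k<d$ and $k\lambda_2^2\sim\lambda_2B\to0$. Let $w^*$ have $k$ entries equal to $\lambda_2$ and one entry $(1-k\lambda_2^2)^{1/2}$, so that $\|w^*\|_1\le B$. For $\lambda\sim\lambda_2$ we have $A(\lambda)\sim\beta(\lambda)^2\sim\lambda_2B$ and $L(\lambda)\sim\ell$. Thus $\Lambda(\lambda_2)\to1$, $\lambda_*\sim\lambda_2$, and
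\[
\pi^2r_*^2\sim\lambda_2B=(K(1)B^2\ell/n)^{2/3}.
\]

For the power law, summation gives $A(\lambda)\asymp\beta(\lambda)^2\asymp\lambda^{2-1/\theta}$ when $d^{-\theta}\le\lambda\le c$. At $\lambda=(\log d/n)^{2\theta/(2\theta+1)}$ we have $L(\lambda)\asymp\log d$ and $\Lambda(\lambda)\asymp1$. So $\lambda_*$ has this order, and $r_*\asymp\lambda_*^{1-1/(2\theta)}$ is the stated rate. \qed

\section{Proof of Theorem~\ref{thm:noisy}}\label{app:noisy}

By Proposition~\ref{prop:fp}, $m\asymp n$, $\tau\asymp n^{-1/2}$ and $\nu_0,\eta_0\lesssim1$. Since $p(0)\le m/d\le n/d$, the threshold $t$ is large. Lemma~\ref{lem:large} gives $t^2=2L_\sigma+O(\log t)$, and so $V\gtrsim n/L_\sigma$. By Proposition~\ref{prop:relative}, it remains to evaluate $R_0$.

By \eqref{eq:fp}, $\tau b=\E[T_+Y]/\PP(T>0)$, so $0<\E[T_+Y]\le\tau b\lesssim1$. Also
\[
\E[T_+Y]\ge\E[(1-\eta_0G)_+Y]-\nu_0\E Y^2\ge\E Y-\nu_0 .
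\]
Therefore $\E Y\le\nu_0+\tau b=\tau a\lesssim1$. So $\lambda=t/a\asymp\lambda_\sigma$, and the number $\delta$ of Lemma~\ref{lem:large} has order $L_\sigma^{-1/2}+A(\lambda_\sigma)^{1/2}$, which is small. We again write $\approx$ for equality up to a factor $1+O(\delta)$.

Lemma~\ref{lem:large} gives $\tau b\lesssim\delta^2$ and $\eta_0^2=\tau^2V\lesssim\delta^2$. Hence $|\E[(1-\nu_0Y)_+Y]|\lesssim\delta$. The function $\nu\mapsto\E[(1-\nu Y)_+Y]$ vanishes at $\bar\nu$, and its derivative on $[0,\infty)$ is at most $-\E[Y^2;Y<0]<0$. So $\nu_0\approx\bar\nu$.

Since $Y$ has a bounded density, it follows that $\PP(T>0)\approx\bar p$ and $\E T_+^2\approx\bar f$. Now \eqref{eq:fp} gives $m\approx n\bar p$ and $\tau^2\approx\bar f/(n\bar p^2)$. As $a\approx\mu=\nu_0/\tau$, we obtain $\lambda\approx\lambda_\sigma$. By Lemmas~\ref{lem:profile}(a) and~\ref{lem:large},
\[
\tan^2(\pi R_0)=\frac V{\mu^2}\approx\beta(\lambda)^2+\frac{2m\tau^2}{t^2\nu_0^2}\approx\beta(\lambda_\sigma)^2+\frac{\pi^2\kappa_\sigma}{L_\sigma}.
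\]
The right side is $O(\delta^2)$, so $\tan(\pi R_0)\approx\pi R_0$. \qed

\section{Technical Lemmas}\label{app:tech}

\subsection{Gaussian comparison: proof of Proposition~\ref{prop:cgmt}}

We use the Gaussian min--max theorem \cite{Gor88,TOH15} in the following form. Let $\mathbf G\in\RR^{n\times k}$, $g\in\RR^n$ and $h'\in\RR^k$ have independent standard normal entries. Let $\mathcal C\subset\RR\times\RR^k$ and $\mathcal V\subset\RR^n$ be compact, let $f$ be continuous, and put
\begin{align*}
\Phi&=\min_{(\nu,w')\in\mathcal C}\max_{v\in\mathcal V}\ f(\nu,w',v)-\ip v{\mathbf Gw'},\\
\phi&=\min_{(\nu,w')\in\mathcal C}\max_{v\in\mathcal V}\ f(\nu,w',v)-\|w'\|_2\ip vg-\|v\|_2\ip{h'}{w'} .
\end{align*}
Then $\PP(\Phi<x)\le2\PP(\phi\le x)$ for all $x$. If both sets are convex and $f$ is convex--concave, then also $\PP(\Phi>x)\le2\PP(\phi\ge x)$. The extra variable $\nu$ appears in \cite{KZSS21,SDY24}. It is covered by applying the usual statement to the vector $(\theta\nu,w')$ and letting $\theta\downarrow0$.

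The vectors $y_i(x_i)_\perp$ are independent standard Gaussians on the orthogonal complement of $w^*$, and they are independent of $\mathbf Y$. Condition on $\mathbf Y$, and take $w'=w_\perp$, $\mathcal V=\{v\ge0:\|v\|_2\le1\}$ and $f=\ip v{\mathbf 1-\nu\mathbf Y}$. Then $\phi=\phi(\mathcal C)\ge0$ and $\Phi\ge0$, with $\Phi=0$ exactly when $\mathcal C$ meets $\mathcal F$. Let $x\downarrow0$ and average over $\mathbf Y$. \qed

\subsection{The fixed point: proof of Proposition~\ref{prop:fp}}

Gaussian integration by parts gives $\E\ip hS=m$ and $\E[T_+G]=-\eta_0\PP(T>0)$. At $(\nu_0,\eta_0)$ we thus have $\partial_\eta F=n\eta_0\PP(T>0)/F$ and $\partial_\nu F=-n\E[T_+Y]/F$. So \eqref{eq:fp} is equivalent to
\begin{equation}\label{eq:grad}
F(\nu_0,\eta_0)=\tau m,\qquad \nabla F(\nu_0,\eta_0)=(-b,\sqrt V).
\end{equation}

\paragraph{Step 1: existence}
For a square-integrable function $W=W(h)$ with values in $\RR^d$, let $\nu_W=\E\ip W{w^*}$ and $\eta_W=\|W-\nu_Ww^*\|_{L^2}$. Consider the problem
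\[
\min_W\ \E\|W\|_1\quad\text{subject to}\quad F(\nu_W,\eta_W)\le\E\ip hW .
\]
The function $F$ is positive, convex and even in $\eta$, so this is a convex problem. It is strictly feasible. In the noiseless case take $W=\nu w^*+h$ with $\nu$ large, since $F(\nu,\sqrt d)\to0$. In the noisy case take $W=\theta h$ with $\theta$ large, since $F(0,\theta\sqrt d)^2\le n(1+\theta^2d)<\theta^2d^2$.

On the feasible set with $\E\|W\|_1\le M$ we have $|\nu_W|\le M$ and, for every $\theta>0$,
\[
\sqrt n\,(\eta_W/\sqrt2-M)\le F(\nu_W,\eta_W)\le\E\ip hW\le\theta M+\|\soft(h;\theta)\|_{L^2}\,(M+\eta_W).
\]
For large $\theta$ this bounds $\eta_W$. By weak compactness there is a minimizer $W$. It has $\eta_W>0$, because $\E\ip hW\ge F>0$.

By Slater's condition there is a Lagrange multiplier. It is non-zero because $W=0$ is infeasible, and we call it $1/t$. So the constraint is active, and almost surely
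\[
h-(\partial_\nu F)\,w^*-(\partial_\eta F)\,(W-\nu_Ww^*)/\eta_W\ \in\ t\,\partial\|W\|_1 .
\]
With $\tau=\eta_W/\partial_\eta F>0$ and $a=\nu_W/\tau-\partial_\nu F$, this reads $W=\tau\soft(aw^*+h;t)$. Hence $(\nu_W,\eta_W)=(\nu_0,\eta_0)$ and \eqref{eq:grad} holds.

It remains to check that $a>0$. If $a\le0$, then $\nu_0\le0$ and $b\le0$. But $\nu_0\le0$ implies $\E[T_+Y]\ge\E[(1-\eta_0G)_+Y]>0$, which forces $b>0$.

\paragraph{Step 2: moments of $T_+$}
Take any solution, and put $k=1+\eta_0$ and $\theta=k/(k+\nu_0)$. In the noisy case, $\partial_\nu F(\nu_0,\eta_0)<0$, convexity and Jensen's inequality give
\[
n\nu_0^2\,\E[Y^2;Y<0]\le F(\nu_0,0)^2\le F(\nu_0,\eta_0)^2\le F(0,\eta_0)^2\le nk^2 ,
\]
so $\nu_0\lesssim k$ there. We claim that in both cases
\[
\PP(T>0)\asymp\theta,\qquad \E T_+\asymp k\theta,\qquad \E T_+^2\asymp k^2\theta,\qquad \E[T_+|Y|]\asymp k\theta^2 .
\]
For the lower bounds, the event $\{\theta/4\le|Y|\le\theta/2,\ G\le-1\}$ has probability $\asymp\theta$, and $T\ge k/2$ on it. The upper bounds are immediate if $\nu_0\lesssim k$. Otherwise the labels are noiseless, and $T>0$ forces both $0\le Y\le k(1+|G|)/\nu_0$ and $T\le k(1+|G|)$. Integrating over $Y$ and then over $G$ proves the claim.

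By \eqref{eq:fp}, we get $m\asymp n\theta$, $\tau^2m\asymp k^2$ and $\tau b\lesssim k\theta$. Then $\tau a=\nu_0+\tau b\lesssim k/\theta$, so $ab\lesssim m$. In the noiseless case $Y=|Y|$, and therefore $\tau b\asymp k\theta$, $\tau a\asymp k/\theta$ and $ab\asymp m$.

\paragraph{Step 3: $k\lesssim1$}
We have $t\,\E\|S\|_1=\E\ip{aw^*+h-S}S=m+\mu b-V$. Multiplying $1=T+\nu_0Y+\eta_0G$ by $T_+$ and using \eqref{eq:fp} gives $n\E T_+=\tau^2m(m+\mu b-V)$. Hence
\begin{equation}\label{eq:euler}
\frac{t\,\E\|S\|_1}m=\frac{\E T_+}{\E T_+^2}\asymp\frac1k .
\end{equation}
We show that the left side is bounded below. The Mills ratio bound $\E(G-x)_+\gtrsim\PP(G>x)/(1+x_+)$, at $x=t-\alpha_j$, gives
\begin{equation}\label{eq:mills}
\E|S_j|\gtrsim p_j/(1+t),\qquad p_j=p(\alpha_j).
\end{equation}
This settles the case $t\ge\frac12$. If $t<\frac12$, then $m\ge d\,p(0)>d/2$. As $m\le n$, we have $d<2n$, so the labels are noiseless. Then $\E|S_j|\ge e(\alpha_j)\ge\alpha_j/2$, and \eqref{eq:crude} gives $t\,\E\|S\|_1\ge ta\|w^*\|_1/2\ge ab/2\gtrsim m$.

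By \eqref{eq:euler}, $k\lesssim1$ in all cases, and so $\theta\asymp1/\omega$. With Step~2 this proves every claim except the lower bound on $V$.

\paragraph{Step 4: the lower bound on $V$}
The Cauchy--Schwarz inequality gives both $\Var S_j\ge(\E h_jS_j)^2=p_j^2$ and $\Var S_j\ge(1-p_j)(\E|S_j|)^2/p_j$. Use the first when $p_j\ge\frac12$, and the second with \eqref{eq:mills} otherwise. Then $V\ge\sum_j\Var S_j\gtrsim m/(1+t)^2$. \qed

\subsection{Two concentration lemmas}

We rescale the first variable. Let $U_i=(\omega Y_i,g_i)$ and, for $q\in\RR^2$, let $T_i(q)=1-\ip q{U_i}$. Put
\[
\Psi_n(q)=F_n(\omega q_1,q_2),\qquad \Psi(q)=F(\omega q_1,q_2),\qquad q^0=(\nu_0/\omega,\eta_0).
\]
For $0<\rho\le\frac14$ let $\mathcal Q=\{q:\ |q_1-q_1^0|\le\rho,\ 0\le q_2\le\eta_0+\rho\}$. We write $|\cdot|$ for the Euclidean norm on $\RR^2$. Note that $|q|\lesssim1$ on $\mathcal Q$.

\begin{lemma}\label{lem:samples}
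Let $1\le u\le cm$. With probability at least $1-Ce^{-u}$, the following hold for all $q\in\mathcal Q$:
\begin{gather}
\Psi_n(q)\asymp\sqrt m,\qquad |\nabla\Psi_n(q)|\lesssim\sqrt m,\qquad \textstyle\sum_iT_i(q)_+\gtrsim m,\label{eq:S1}\\
|\Psi_n(q^0)-\Psi(q^0)|+|\nabla\Psi_n(q^0)-\nabla\Psi(q^0)|\lesssim\sqrt u,\label{eq:S2}\\
\big|\Psi_n(q^0)-\E[\Psi_n(q^0)\mid\mathbf Y]\big|\lesssim\eta_0\sqrt u,\label{eq:S3}\\
\Psi_n(q)-\Psi_n(q^0)-\ip{\nabla\Psi_n(q^0)}{q-q^0}\asymp\sqrt m\,|q-q^0|^2 .\label{eq:S4}
\end{gather}
\end{lemma}

\begin{proof}
Let $Z_i=(1+|U_i|)^2\,\mathbf 1\{\max_{q\in\mathcal Q}T_i(q)>0\}$. Then $\E Z_i^k\le C^kk!/\omega$ for $k\ge1$. This is clear when $\omega\lesssim1$. Otherwise the labels are noiseless and $q_1\ge\frac12$ on $\mathcal Q$. The indicator then forces $0\le\omega Y_i\le C(1+|g_i|)$, which has probability $O((1+|g_i|)/\omega)$ given $g_i$.

Let $I=[-\frac14,\frac14]\times[-1,0]$. If $U_i\in I$, then $T_i\ge\frac12$ on $\mathcal Q$. The following variables are therefore bounded entrywise by $CZ_i$:
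\[
Z_i,\qquad T_i(q^0)_+^2,\qquad T_i(q^0)_+U_i,\qquad (1,U_i)(1,U_i)^\top\mathbf 1\{U_i\in I\}.
\]
As $n/\omega\asymp m$, their sums over $i$ have means $O(m)$. By Bernstein's inequality, the sums lie within $C\sqrt{mu}$ of their means with probability at least $1-Ce^{-u}$. We work on this event.

We have $\PP(U_i\in I)\asymp1/\omega$, and the conditional density of $U_i$ on $I$ is bounded by a universal constant. So the conditional second-moment matrix of $(1,U_i)$ has smallest eigenvalue at least $c$. Since $u\le cm$, we obtain
\begin{equation}\label{eq:gram}
\sum_{i:\,U_i\in I}(\alpha+\ip v{U_i})^2\gtrsim m\,(\alpha^2+|v|^2)\quad\text{for all }\alpha\in\RR,\ v\in\RR^2,\qquad \sum_iZ_i\lesssim m .
\end{equation}
In particular, at least $cm$ of the $U_i$ lie in $I$. With $\nabla\Psi_n=-\sum_i(T_i)_+U_i/\Psi_n$, this gives \eqref{eq:S1}, and the deviation bounds give \eqref{eq:S2}. Next, $\Psi_n(q^0)$ is an $\eta_0$-Lipschitz function of $g$, which gives \eqref{eq:S3} with probability at least $1-2e^{-u}$.

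Along a segment in $\mathcal Q$ with direction $v$, the function $\Psi_n$ is continuously differentiable and piecewise smooth, with second derivative
\[
\frac1{\Psi_n(q)}\,\min_{\alpha\in\RR}\sum_{i:\,T_i(q)>0}\big(\ip v{U_i}-\alpha T_i(q)\big)^2 .
\]
Taking $\alpha=0$ bounds this by $C\sqrt m\,|v|^2$. By \eqref{eq:gram}, it is at least $c\sqrt m\min_\alpha(\alpha^2+|v+\alpha q|^2)\gtrsim\sqrt m\,|v|^2$. Integrating twice gives \eqref{eq:S4}.
\end{proof}

Let $z=aw^*+h-S$, $\hat\mu=\ip S{w^*}$, $\hat b=\ip z{w^*}$ and $\hat v=\|S_\perp\|_2$.

\begin{lemma}\label{lem:features}
Let $1\le u\le V$. With probability at least $1-Ce^{-u}$,
\[
|\hat\mu-\mu|+|\hat b-b|+|\hat v-\sqrt V|\lesssim\sqrt u,\qquad \mu|\hat b-b|\lesssim\sqrt{Vu},\qquad |\ip h{S_\perp}-m|\lesssim\sqrt{mu}.
\]
\end{lemma}

\begin{proof}
The variables $\hat\mu,\hat b,\hat v$ are $1$-Lipschitz in $h$. We have $\E\hat\mu=\mu$, $\E\hat b=b$ and $(\E\hat v)^2=V-\Var\hat\mu-\Var\hat v\in[V-2,V]$. Gaussian concentration gives the first bound.

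Since $\partial\hat b/\partial h_j=w_j^*\mathbf 1\{S_j=0\}$, we have $\mu\|\nabla\hat b\|_2\le\|S-\mu w^*\|_2$. The right side is $1$-Lipschitz with second moment $V$, so its $L^u$-norm is $O(\sqrt V+\sqrt u)=O(\sqrt V)$. The Maurey--Pisier and Markov inequalities give the second bound.

For the third bound, let $\bar S=\soft(aw^*;t)$ and $X_j=h_j(S_j-\bar S_j)$. Then
\begin{equation}\label{eq:split}
\ip h{S_\perp}=\sum_jX_j+\ip h{\bar S-\mu w^*}-\ip h{w^*}(\hat\mu-\mu).
\end{equation}
Soft thresholding is monotone and $1$-Lipschitz, so $(S_j-\bar S_j)^2\le X_j\le h_j^2$. Also $\E X_j=p_j$. We claim that $\E X_j^k\le2p_j2^kk!$. If $\alpha_j\ge t$, this follows from $p_j\ge\frac12$ and $\E h_j^{2k}\le2^kk!$. If $\alpha_j<t$, then $\bar S_j=0$, and $\{S_j\ne0\}$ is the disjoint union of two events of the form $\{\pm h_j>x\}$ with $x>0$. On such an event $X_j=|h_j|(|h_j|-x)\le h_j^2-x^2$. The claim follows from $\PP(G^2-x^2>y\mid G>x)\le e^{-y/2}$, which holds because $e^{x^2/2}\PP(G>x)$ is decreasing.

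By Bernstein's inequality and $u\le V\lesssim m$, the first term of \eqref{eq:split} is $m+O(\sqrt{mu})$. The second is a centred Gaussian variable with standard deviation at most $\|S-\bar S\|_{L^2}+\sqrt V\lesssim\sqrt m$. The third is $O(u)$. Each of these estimates fails with probability $O(e^{-u})$.
\end{proof}

\subsection{Relative accuracy: proof of Proposition~\ref{prop:relative}}

It suffices to prove $|R(\hat w)/R_0-1|\lesssim\epsilon$ for $\epsilon$ below a small constant. Put $\rho=\epsilon\eta_0\le\frac14$ and $u=c_0\epsilon^4V$. The small constant $c_0$ is chosen last, and no other constant below depends on it. We may assume $u\ge1$. Since $\eta_0\asymp\sqrt{V/m}$,
\begin{equation}\label{eq:scales}
\sqrt{u/m}\lesssim\sqrt{c_0}\,\rho,\qquad u/\sqrt m\lesssim\eta_0\sqrt u\asymp\sqrt{c_0}\,\sqrt m\,\rho^2 .
\end{equation}
Let $q(w)=(\nu(w)/\omega,\eta(w))$ and
\[
\mathcal N=\{w:q(w)\in\mathcal Q\},\qquad \mathcal B=\{w\in\mathcal N:\|q(w)-q^0\|_\infty\ge\rho\}.
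\]
Both sets are compact, $\mathcal N$ is convex, and $\mathcal B$ contains the boundary of $\mathcal N$. In Steps~1--3 we work on the event $\mathcal E$ where the conclusions of Lemmas~\ref{lem:samples} and~\ref{lem:features} hold.

\paragraph{Step 1: a lower bound on the $\ell_1$-norm}
Let $H(q)=\Psi_n(q)-\ip{\nabla\Psi(q^0)}q$ and $\bar H=\E[H(q^0)\mid\mathbf Y]$. By \eqref{eq:S2}, $|\nabla H(q^0)|\lesssim\sqrt u$. Combining this with \eqref{eq:S3}, \eqref{eq:S4}, Young's inequality and \eqref{eq:scales}, we get for $q\in\mathcal Q$
\begin{equation}\label{eq:H}
c\sqrt m\,|q-q^0|^2-C\eta_0\sqrt u\ \le\ H(q)-\bar H\ \le\ C\sqrt m\,|q-q^0|^2+C\eta_0\sqrt u .
\end{equation}
Since $h=z+S-aw^*$ and $\|z\|_\infty\le t$, every $w$ satisfies
\[
\ip h{w_\perp}=\ip zw-\hat b\,\nu(w)+\ip{S_\perp}{w_\perp}\le t\|w\|_1-\hat b\,\nu(w)+\hat v\,\eta(w),
\]
with equality when $w$ is a positive multiple of $S$. For $w\in\mathcal N$ we have $|\nu(w)|\le2\tau\mu+\eta_0$ and $\eta(w)\le2\eta_0$. By Lemma~\ref{lem:features}, replacing $(\hat b,\hat v)$ by $(b,\sqrt V)$ therefore costs $O(\eta_0\sqrt u)$. By \eqref{eq:grad}, $H(q(w))=\Psi_n(q(w))+b\,\nu(w)-\sqrt V\eta(w)$. Hence
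\begin{equation}\label{eq:cert}
t\|w\|_1+D(w)\ge H(q(w))-C\eta_0\sqrt u\qquad\text{for } w\in\mathcal N .
\end{equation}
For positive multiples of $S$ in $\mathcal N$, the left side is also at most $H(q(w))+C\eta_0\sqrt u$.

\paragraph{Step 2: localization}
Let $\tilde q=q(\tau S)$. By Lemma~\ref{lem:features}, $|\tilde q-q^0|\lesssim\sqrt{u/m}$. Consider $\gamma$ with $|\gamma-1|\le C_1\sqrt{u/m}$. For small $c_0$, \eqref{eq:scales} shows that $q(\tau S/\gamma)=\tilde q/\gamma$ lies in $\mathcal Q$. The function
\[
\gamma\,D(\tau S/\gamma)=\Big(\sum_i(\gamma-\ip{\tilde q}{U_i})_+^2\Big)^{1/2}-\tau\ip h{S_\perp}
\]
is $O(\sqrt u)$ at $\gamma=1$, by \eqref{eq:S1}, \eqref{eq:S2}, Lemma~\ref{lem:features} and $\Psi(q^0)=\tau m$. Its derivative in $\gamma$ is $\sum_iT_i(\tilde q/\gamma)_+/\Psi_n(\tilde q/\gamma)\gtrsim\sqrt m$. For a large enough constant $C_1$, it therefore has a zero $\gamma$ in this range.

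The vector $\tilde w=\tau S/\gamma$ lies in $\mathcal N$, with $D(\tilde w)=0$ and $|q(\tilde w)-q^0|\lesssim\sqrt{u/m}$. By the upper bounds of Step~1 and \eqref{eq:scales}, there is a constant $C_2$ such that
\[
t\|\tilde w\|_1\le M:=\bar H+C_2\eta_0\sqrt u .
\]
The level $M$ depends only on $\mathbf Y$.

\paragraph{Step 3: uniform convergence}
If $w\in\mathcal B$ and $D(w)\le0$, then \eqref{eq:H} and \eqref{eq:cert} give
\[
t\|w\|_1\ge\bar H+c\sqrt m\,\rho^2-C\eta_0\sqrt u .
\]
By \eqref{eq:scales}, the right side exceeds $M$ when $c_0$ is small enough.

\paragraph{Step 4: return to the classifier}
Let $\mathcal K=\{w:t\|w\|_1\le M\}$. On $\mathcal E$ we have $\Psi_n>0$ on $\mathcal Q$. So Step~2 gives $\phi(\mathcal N\cap\mathcal K)=0$, and Step~3 with compactness gives $\phi(\mathcal B\cap\mathcal K)>0$. By Proposition~\ref{prop:cgmt}, with probability at least $1-4\PP(\mathcal E^c)\ge1-Ce^{-u}$, the set $\mathcal F\cap\mathcal K$ meets $\mathcal N$ and avoids $\mathcal B$. This set is convex and avoids the boundary of $\mathcal N$, so it is contained in $\mathcal N\setminus\mathcal B$. Being non-empty, it contains every minimizer $\hat w$. Thus
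\[
|\nu(\hat w)-\nu_0|\le\epsilon\eta_0(1+\nu_0),\qquad |\eta(\hat w)-\eta_0|\le\epsilon\eta_0 .
\]
Put $x=\nu_0/\eta_0$ and $\hat x=\nu(\hat w)/\eta(\hat w)$. Since $\eta_0\lesssim1$, we get $|\hat x-x|\lesssim\epsilon(1+x)$. Now $\pi R(\hat w)=\arccot\hat x$ and $\pi R_0=\arccot x\asymp(1+x)^{-1}$. For small $\epsilon$, the derivative of $\arccot$ between $x$ and $\hat x$ is $O((1+x)^{-2})$. Hence $|R(\hat w)-R_0|\lesssim\epsilon R_0$. \qed

\end{document}
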